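# AN INTERIOR NEWTON-LIKE METHOD WITH SUBSPACE DEFLATION FOR NONNEGATIVE LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior Newton-like method of Bellavia, Macconi and Morini is given a new globalization, built on an arbitrary subspace $V$ of dimension $d$. For a matrix of full column rank, quadratic convergence to degenerate solutions is retained. In addition, each digit of accuracy costs $\tilde O(\sqrt d+\kappa_V)$ Newton-type steps, where $\kappa_V$ is the condition number left after deflating $V$. Given the singular vectors, this removes outliers at both ends of the spectrum and bounds the cost by the cube root of the Frobenius condition number. For a matrix of any rank, we obtain the accelerated gradient bound with both the matrix and the initial error deflated, at an additive price $\sqrt d$. The bounds count steps in exact arithmetic, omit logarithmic factors, and require upper estimates of the norms involved.

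**Key words.** nonnegative least squares, degeneracy, interior point methods, deflation, iteration complexity.

## 1. Introduction

The Nonnegative Least Squares (NNLS) problem

$$\min_{x\ge0}\ q(x)=\tfrac12\|Ax-b\|^2,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

fits data by quantities that cannot change sign, such as image intensities or contact forces. Unless stated otherwise, $A$ has full column rank, $x^*$ is the solution and $\kappa=\|A\|\|A^+\|$. Unmarked norms are 2-norms. Strict complementarity is never assumed.

Bellavia, Macconi and Morini [3] safeguard the affine scaling Newton step of [6] by a Cauchy step. Their main result [3, Theorem 3.1] gives convergence from every positive starting point with q-order $s\in(1,2]$, for inexact steps and degenerate $x^*$. A regularized variant is studied in [2]. The theorem does not bound the work needed to reach a given accuracy. In the experiments of [3] this work grows with $\kappa$, which the authors attribute to the globalization.

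Other methods do have such bounds. Path-following methods need $O(\sqrt n)$ Newton steps per digit [7], and this can be combined with a high order of convergence at degenerate solutions [14, 16]. The recent bound of [10] for complementarity problems also reduces to $O(\sqrt n)$ on (1.1). Accelerated gradient methods [11] and Peaceman–Rachford or modulus iterations [9, 17] need $O(\kappa)$ steps per digit. For the active set method of [15], finite termination is proved with an exponential bound.

Without constraints, conjugate gradients pay only additively for outlying eigenvalues [1], and a troublesome subspace can be deflated [12]. For linear programs, Lee and Sidford [8] replace $\sqrt n$ by the square root of the rank. Placing a solver of their type inside a preconditioned gradient method would multiply the two step counts. We show that for NNLS the counts can be added, for any subspace.

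Let $V\subset\mathbb R^n$ have dimension $d$, $1\le d<n$. Let $P$ be the orthogonal projector onto $V$, let $P^\perp=I-P$, and put

$$\kappa_V=\|AP^\perp\|\,\|P^\perp A^+\|.$$

Under the assumptions of [3], our method has positive iterates and converges with q-order $s$. It reaches relative error $\varepsilon$ within

$$\tilde O\big((\sqrt d+\kappa_V)\log(2/\varepsilon)\big)\tag{1.2}$$

steps, whatever $b$ and the starting point $x_0>0$ are (Theorem 4.1). For $A$ of any rank, a regularized version finds $x>0$ with $q(x)-q(x^*)\le\varepsilon$ within

$$\tilde O\Big(\sqrt d+\frac{\|AP^\perp\|\,\|P^\perp(x^*-x_0)\|}{\sqrt\varepsilon}\Big)\tag{1.3}$$

steps (Theorem 4.2). Here $\tilde O$ hides powers of logarithms that do not involve $n$, and the method needs upper estimates of the norms. The subspace need not be invariant under $A^TA$. Hence (1.3) gives a gain whenever $V$ approximates $x^*-x_0$ well, even if $A$ has no spectral structure. Choosing $V$ from both ends of the spectrum turns (1.2) into $\tilde O((\|A\|_F\|A^+\|_F)^{1/3})$ steps per digit.

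Several ingredients are borrowed: the modulus equation [17], anchoring at the starting point [5], and smoothing by convolution [4]. Our smoothing widths solve a matrix equation modelled on the weights of [8], and a similar equation occurs in variational inference [13]. The additive bound comes from an energy inequality. It allows the components outside $V$ to lag behind, and it controls the total number of Newton steps needed for the components in $V$.

Section 2 describes the method, Section 3 bounds the cost of the globalization, and Section 4 proves the convergence rates. The logarithmic factors are not optimized, and we report no numerical experiments.

## 2. An interior point approach with deflation

Multiplying $A$ and $b$ by a positive constant leaves $x^*$, $\kappa$ and $\kappa_V$ unchanged. We choose it so that $\|AP^\perp\|=\|P^\perp A^+\|$. Since $P^\perp A^+AP^\perp=P^\perp\neq0$, both norms are at least one. Hence

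$$\|AP^\perp\|,\|P^\perp A^+\|\le\sqrt{\kappa_V},\qquad \|A\|,\|A^+\|\le\kappa,\qquad 1\le\kappa_V\le\kappa.\tag{2.1}$$

Only (2.1) is used below. The four norms may therefore be replaced by upper estimates, those of the deflated norms not exceeding those of the full ones. We write $H=A^TA$, $g(x)=A^T(Ax-b)$ and $[x]_+=\max\{x,0\}$.

### 2.1. The local step

We keep the step of [3, 6]. Fix $s\in(1,2]$ and $\sigma\in(0,1)$. For $x>0$ define diagonal matrices $D$, $E$, $W$ as follows:

- $D_{ii}=x_i$ if $g_i\ge0$, and $D_{ii}=1$ otherwise;
- $E_{ii}=g_i$ if $g_i\ge0$ and either $g_i<x_i^s$ or $g_i^s>x_i$, and $E_{ii}=0$ otherwise;
- $W=(D+E)^{-1}$.

An inexact step with forcing term $\eta\in[0,1)$ is a vector $p$ with

$$\|W(DH+E)p+WDg\|\le\eta\|WDg\|.\tag{2.2}$$

It can be obtained from a positive definite system [3]. The trial point is

$$x^N=x+\max\{\sigma,1-\|\bar p\|\}\,\bar p>0,\qquad \bar p=[x+p]_+-x.\tag{2.3}$$

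**Lemma 2.1** ([6, Theorems 4 and 6]; see [3, Lemma 3.1]). *For each $\Lambda>0$ there is $C_\Lambda$ such that $\|x+p-x^*\|\le C_\Lambda\|x-x^*\|^s$ whenever $x>0$ is close enough to $x^*$ and $\eta\le\Lambda\|WDg\|^{s-1}$.*

Under these conditions it follows that

$$\|x^N-x^*\|\le\|[x+p]_+-x^*\|+\|\bar p\|^2=O(\|x-x^*\|^s).\tag{2.4}$$

### 2.2. The globalization technique

Put $Q=(I-H)(I+H)^{-1}$ and $h=2(I+H)^{-1}A^Tb$. By (2.1), $\|Q\|\le1-\kappa^{-2}$. The vectors $w=x+g(x)$ and $z=x-g(x)$ satisfy

$$z=Qw+h,\qquad x=(I+H)^{-1}(w+A^Tb),\qquad 2\min\{x,g(x)\}=w-|z|.$$

In particular $w^*=|z^*|$ at the solution, and

$$\|w-w^*\|^2-\|z-z^*\|^2=4\|A(x-x^*)\|^2.\tag{2.5}$$

Our merit function is $r(x)=\|\min\{x,g(x)\}\|$. Since $\kappa^{-2}\|w-w^*\|\le2r(x)\le2\|w-w^*\|$ and $w-w^*=(I+H)(x-x^*)$, we have

$$\|x-x^*\|\le2\kappa^2r(x),\qquad r(x)\le2\kappa^2\|x-x^*\|.\tag{2.6}$$

We now construct a procedure that receives $\bar x\in\mathbb R^n$ and a positive $R\ge\|A(\bar x-x^*)\|$, and returns $x$ with $\|A(x-x^*)\|\le R/2$. Dividing $b$ and $\bar x$ by $2\kappa R$, and undoing this on output, we may suppose $R=1/(2\kappa)$. Then (2.1) shows that $\bar w=\bar x+g(\bar x)$ satisfies

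$$\|\bar w-w^*\|\le1,\qquad\|P^\perp(\bar w-w^*)\|\le\rho:=\sqrt{\kappa_V}/\kappa.\tag{2.7}$$

With a sufficiently large absolute constant $L_0$, set

$$\ell=32\kappa_V+\sqrt{2d},\qquad\gamma=1/\ell,\qquad L=L_0+\log(\ell^3/\rho^2),\qquad\beta=1/(2L).$$

Let the columns of $U$ be an orthonormal basis of $V+QV$. There are at most $2d\le\ell^2$ of them. Denote the rows of $U$ by $u_i^T$, and let

$$\varphi(t)=|t|+e^{-|t|},\qquad\psi(t)=\varphi(t)-t\varphi'(t)=(1+|t|)e^{-|t|}.$$

Both functions are $C^2$, with $|\varphi'|\le1$ and $0<\psi\le1$. For $z\in\mathbb R^n$ and $B\succ0$ define

$$a_i=(u_i^TB^{-1}u_i)^{1/2},\quad t_i=z_i/a_i,\quad\mu_i=a_i\varphi(t_i),\quad\psi_i=\psi(t_i),$$

and $\Sigma=\operatorname{diag}(\varphi'(t_i))$, $\Psi=\operatorname{diag}(\psi_i)$. Thus $\mu(z,B)\ge|z|$ is a smoothing of $|z|$ with widths $a_i$.

If $u_i=0$, we put $\mu_i=|z_i|$ and $a_i=\psi_i=\Sigma_{ii}=0$. Such coordinates are annihilated by $P$ and $U^T$ and vanish on the range of $U$, and $\mu_i$ is nonexpansive in $z_i$. We omit them from all expressions involving $t_i$.

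For $\nu>0$ let $\alpha=1/(1+\nu)$ and $\lambda=1-\alpha=\alpha\nu$. Given $y\in V^\perp$, consider the following system in $(z,B)$:

$$z=Q(\bar w+Pf+y)+h,\qquad\text{where } f=\lambda(\mu(z,B)-\bar w),\tag{2.8}$$

$$B=I+\nu U^T\Psi(z,B)U.\tag{2.9}$$

The vector $y$ is a lagged substitute for $P^\perp f$. A pair $(\tilde z,\tilde B)$ is *admissible* for $(y,\nu)$ if

$$\tilde z-Q(\bar w+y)-h\in\operatorname{range}U,\qquad I\preceq\tilde B\preceq(1+\nu)I.$$

Its *defect* is the 2-norm of its residual in (2.8) plus the Frobenius norm of its residual in (2.9). Tildes mark quantities evaluated at $(\tilde z,\tilde B)$.

To move from $(y,\nu)$ to $(y+\Delta y,\nu')$ with $\nu'\ge\nu$, the *predictor* keeps $\tilde B$ and adds to $\tilde z$ the solution of

$$\zeta=Q\Delta y+\lambda QP\tilde\Sigma\zeta.\tag{2.10}$$

At fixed $(y,\nu)$, the *corrector* computes $(z^+,B^+)$ from

$$\begin{aligned}z^+&=Q\big(\bar w+P[\tilde f+\lambda\tilde\Sigma(z^+-\tilde z)]+y\big)+h,\\ B^+&=(1-\beta)\tilde B+\beta\big(I+\nu U^T\Psi(z^+,\tilde B)U\big).\end{aligned}\tag{2.11}$$

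Both are well defined because $\lambda<1$, and both preserve admissibility.

### 2.3. The algorithm

Let $\nu_0=e^{-11L}$, $\nu_{\max}=\ell^3/\rho^2-1$ and $T=\lceil120\ell\log(\nu_{\max}/\nu_0)\rceil$. Put $\nu_j=e^{j\delta}\nu_0$, where $\delta\le1/(120\ell)$ is determined by $\nu_T=\nu_{\max}$.

**Procedure HALVE$(\bar x,R)$**

Set $y_0=0$ and $(\tilde z_0,\tilde B_0)=(Q\bar w+h,I)$. For $j=0,\dots,T-1$:

1. Set $y_{j+1}=(1-\gamma)P^\perp\tilde f_j$ and $M=1$.
2. Starting from $(\tilde z_j,\tilde B_j)$, visit the parameters $(y_j+\tau(y_{j+1}-y_j),\,e^{\tau\delta}\nu_j)$ for $\tau=1/M,2/M,\dots,1$. Use one predictor and $\lceil L^3\rceil$ correctors for each.
3. If the last pair has defect at most $e^{-10L}$, accept it as $(\tilde z_{j+1},\tilde B_{j+1})$. Otherwise double $M$ and return to 2.

Return $(I+H)^{-1}(\bar w+P\tilde f_T+y_T+A^Tb)$.

**The main algorithm**

Choose $x_0>0$. For $k=0,1,\dots$, while $r(x_k)>0$:

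1. Choose $\eta_k\in[0,1)$ and compute $x_k^N$ from (2.2) and (2.3).
2. If $r(x_k^N)\le r(x_k)/2$, set $x_{k+1}=x_k^N$.
3. Otherwise set $\bar x=x_k$ and $R=2\kappa^3r(x_k)$. Replace $(\bar x,R)$ by $(\mathrm{HALVE}(\bar x,R),R/2)$ a total of $\lceil\log_2(16\kappa^6)\rceil$ times, and set
$$x_{k+1}=\Big(1-\frac1{16\kappa^4}\Big)[\bar x]_++\frac1{16\kappa^4}\,x_k.$$

By a *step* we mean one execution of (2.2), (2.10) or (2.11). Each of the last two needs $O(1)$ solves with the fixed matrix $I+H$, $O(1)$ factorizations of order at most $2d$, and $O(nd^2)$ further operations, including $O(n)$ exponentials and square roots. Up to a constant, this is no more than the cost of factoring a dense Newton matrix. Forming $U$ needs one system with matrix $I+H$ and $d$ right-hand sides, followed by an orthogonalization. This is done once and does not depend on $b$.

## 3. Cost of the globalization

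In this section $0<\nu\le\nu_{\max}$, so $1+\nu\le e^L$. The letters $C,c$ denote absolute constants, and $F_1\lesssim F_2$ means $F_1\le CL^cF_2$. These constants do not depend on $L_0$, which is chosen last. We call $(z,B)$ *balanced* if (2.9) holds.

**Lemma 3.1.** *For each $z$ and $\nu$ there is exactly one $B=B(z,\nu)$ for which $(z,B)$ is balanced. It is $C^1$ in $(z,\nu)$, and $I\preceq B\preceq(1+\nu)I$.*

*Proof.* For $Y\succ0$ let

$$F(Y)=\operatorname{tr}Y-\log\det Y+\nu\sum_i\int_0^{u_i^TYu_i}\psi(z_i/\sqrt\tau)\,d\tau.\tag{3.1}$$

The integrands are positive and nondecreasing. Hence $F$ has a positive definite Hessian and tends to infinity at the boundary of its domain and at infinity. The equation $\nabla F(B^{-1})=0$ is (2.9). The implicit function theorem gives smoothness, and $0\le\psi_i\le1$ gives the bounds. □

At a balanced pair put $\omega_i=e^{-|t_i|}$, $\pi_i=1+\nu\psi_i$ and $c_i=B^{-1/2}u_i$. Then

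$$\|c_i\|=a_i,\qquad\sum_i\pi_ic_ic_i^T=I,\qquad\sum_i\pi_ia_i^2\le\ell^2.\tag{3.2}$$

Define $\|\zeta\|_\pi^2=\sum_i\pi_i\zeta_i^2$ and $\|\chi\|_*=\|B^{-1/2}U^T\chi\|$. For $\zeta=Uv$ we have $\|\zeta\|_\pi=\|B^{1/2}v\|$, and so $|\zeta_i|\le a_i\|\zeta\|_\pi$. Moreover,

$$\|\chi\|_*\le\min\Big\{\sum_ia_i|\chi_i|,\ \Big(\sum_i\chi_i^2/\pi_i\Big)^{1/2}\Big\},\tag{3.3}$$

$$\Big\|\sum_i\chi_ic_ic_i^T\Big\|_F\le\min\Big\{\sum_ia_i^2|\chi_i|,\ \Big(\sum_ia_i^2\chi_i^2/\pi_i\Big)^{1/2}\Big\}.\tag{3.4}$$

The first bounds are triangle inequalities. The second ones follow from Cauchy–Schwarz and (3.2). For (3.4), pair the sum with a matrix $Y$ and use $|c_i^TYc_i|\le a_i\|Yc_i\|$ and $\sum_i\pi_i\|Yc_i\|^2=\|Y\|_F^2$.

If $|t_i|>2L$, then $\nu\omega_i\le e^{-|t_i|/2}$. Treating this case and $|t_i|\le2L$ separately gives

$$\nu t_i^2\omega_i\le2L\pi_i,\qquad\pi_i\le(1+2L)(1+\nu\omega_i).\tag{3.5}$$

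The next lemma explains the choice of (2.9).

**Lemma 3.2.** *Let $(z,B)$ be balanced, and let dots denote derivatives in any direction $(\dot z,\dot B)$ with $\dot B$ symmetric. Put*

$$X=B^{-1/2}\dot BB^{-1/2},\quad\hat X=\nu\sum_i\dot\psi_ic_ic_i^T,\quad\xi_i=\dot z_i-t_i\dot a_i,\quad\Phi=\nu\sum_i\omega_i\xi_i^2.$$

*Then*

$$\sum_i\pi_i\dot a_i^2\le\tfrac14\|X\|_F^2,\qquad\|\hat X\|_F^2\le2L\Phi,\tag{3.6}$$

$$\nu(\|\dot z\|^2-\|\dot\mu\|^2)\ge\Phi+\langle\hat X,X\rangle-\tfrac12\|X\|_F^2.\tag{3.7}$$

*Proof.* From $2a_i\dot a_i=-c_i^TXc_i$ we get $|\dot a_i|\le\|Xc_i\|/2$, which gives the first bound. Since $\dot\psi_i=-t_i\omega_i\xi_i/a_i$, the second follows from (3.4) and (3.5). The same two formulas give

$$\langle\hat X,X\rangle=2\nu\sum_it_i\omega_i\xi_i\dot a_i.$$

Drop the index $i$ and suppose $t\ge0$; the other case follows by changing the sign of $z$. Then $\dot\mu=(1-\omega)\dot z+\psi\dot a$, so $\dot z-\dot\mu=\omega(\xi-\dot a)$. Using $\omega^2\le\omega$,

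$$\begin{aligned}\dot z^2-\dot\mu^2&=2\omega(\xi-\dot a)(\xi+t\dot a)-\omega^2(\xi-\dot a)^2\\&\ge\omega\xi^2+2t\omega\xi\dot a-(1+2t)\omega\dot a^2.\end{aligned}$$

Multiply by $\nu$, sum, and use $\nu(1+2|t_i|)\omega_i\le2\pi_i$ together with (3.6). □

Consider balanced pairs $(z^0,B^0)$ and $(z^1,B^1)$ for $\nu^0$ and $\nu^1=e^{\delta'}\nu^0$, where $0\le\delta'\le\delta$. Write $\Delta$ for differences between them. Join them by the curve

$$z(\tau)=z^0+\tau\Delta z,\qquad\nu(\tau)=e^{\tau\delta'}\nu^0,\qquad B(\tau)=B(z(\tau),\nu(\tau)),$$

and, with $\Phi$ and $X$ taken along this curve, define

$$\mathcal D=\|\Delta z\|^2+\int_0^1\big(\Phi+\tfrac14\|X\|_F^2\big)\,d\tau.$$

**Lemma 3.3.** *(i) For fixed $\nu$, the map $z\mapsto\mu(z,B(z,\nu))$ is nonexpansive, and $z\mapsto B(z,\nu)$ is Lipschitz in the Frobenius norm with constant $2(1+\nu)^{3/2}$. System (2.8)–(2.9) has exactly one solution.*

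*(ii) If the two pairs above are the solutions for $(y^0,\nu^0)$ and $(y^1,\nu^1)$, then*

$$\|P^\perp\Delta f\|^2+\alpha^1\mathcal D\le\|\Delta y\|^2+\alpha^1\delta'^2\big(2\ell^2+4\|\mu^0-\bar w\|^2\big).\tag{3.8}$$

*Proof.* Differentiating (2.9) along the curve gives $X=\hat X+\delta'(I-B^{-1})$. Hence $\|X-\hat X\|_F\le\delta'\ell$ and $\langle\hat X,X\rangle\ge\frac34\|X\|_F^2-\delta'^2\ell^2$. Insert this in (3.7), divide by $\nu(\tau)$ and integrate. Jensen's inequality yields

$$\|\Delta\mu\|^2+\frac1{\nu^1}\int_0^1\big(\Phi+\tfrac14\|X\|_F^2\big)\,d\tau\le\|\Delta z\|^2+\frac{\delta'^2\ell^2}{\nu^0}.\tag{3.9}$$

For $\delta'=0$ this proves both Lipschitz bounds, because $\|\dot B\|_F\le(1+\nu)\|X\|_F$. After elimination of $B$, (2.8) is thus a fixed point equation for a contraction with factor $\lambda$. This proves (i).

Next, $\Delta f=\lambda^1\Delta\mu+(\lambda^1-\lambda^0)(\mu^0-\bar w)$ and $0\le\lambda^1-\lambda^0\le2\delta'\alpha^1$. By convexity,

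$$\|\Delta f\|^2\le\lambda^1\|\Delta\mu\|^2+4\alpha^1\delta'^2\|\mu^0-\bar w\|^2.$$

Apply (3.9), noting that $\lambda^1/\nu^1=\alpha^1$ and $\lambda^1/\nu^0\le2\alpha^1$. This gives

$$\|\Delta f\|^2+\alpha^1\mathcal D\le\|\Delta z\|^2+\alpha^1\delta'^2\big(2\ell^2+4\|\mu^0-\bar w\|^2\big).$$

Finally, (2.8) gives $\|\Delta z\|^2\le\|P\Delta f\|^2+\|\Delta y\|^2$, and (3.8) follows. □

For the solution at $(y,\nu)$, put $G=(1-\gamma)P^\perp f-y$. We call $(y,\nu)$ *good* if $\|G\|^2\le\ell\alpha$.

**Lemma 3.4.** *Let $(y,\nu)$ be good and $v=\bar w+Pf+y$. Then*

$$\|v-w^*\|^2-\|z-z^*\|^2\le7\ell^2\alpha,\qquad\|\mu-\bar w\|\le5\ell.$$

*Proof.* We have $\mu\ge|z|$, $w^*=|z^*|$ and $\mu_i^2-z_i^2\le2a_i^2\psi_i$. Therefore, by (3.2),

$$\|\mu-w^*\|^2\le\|z-z^*\|^2+\|\mu\|^2-\|z\|^2\le\|z-z^*\|^2+2\ell^2/\nu.$$

By convexity and (2.7), the vector $\hat w=\bar w+f-w^*=\lambda(\mu-w^*)+\alpha(\bar w-w^*)$ satisfies

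$$\|\hat w\|^2\le\lambda\|z-z^*\|^2+3\ell^2\alpha.$$

Now $P(v-w^*)=P\hat w$ and

$$P^\perp(v-w^*)=(1-\gamma)P^\perp\hat w+\gamma\big[P^\perp(\bar w-w^*)-\ell G\big].$$

Since $\rho^2\le\ell^3\alpha$, the bracket has norm at most $2(\ell^3\alpha)^{1/2}$. Convexity again gives

$$\|v-w^*\|^2\le\|\hat w\|^2+4\ell^2\alpha\le\lambda\|z-z^*\|^2+7\ell^2\alpha.$$

This proves the first claim. As $z-z^*=Q(v-w^*)$, it also gives $\|z-z^*\|\le\sqrt7\,\ell$. Hence $\|\mu-\bar w\|\le\|a\|+\|z-z^*\|+1\le5\ell$. □

Consequently, if $(y^0,\nu^0)$ is good and $\delta'=\tau\delta$ with $0\le\tau\le1$, then (3.8) implies

$$\|P^\perp\Delta f\|^2+\alpha^1\mathcal D\le\|\Delta y\|^2+\alpha^1\tau^2/100.\tag{3.10}$$

We next show that the predictor and corrector can cross any interval on which $\mathcal D$ is small. We start with their linear systems.

**Lemma 3.5.** *Let $(z,B)$ be balanced. Let $\tilde\Sigma$ be diagonal, with $|\tilde\Sigma_{ii}|\le1$ and $\nu|\tilde\Sigma_{ii}-\Sigma_{ii}|\le(1+\nu\omega_i)/2$. If $\zeta=QP(\lambda\tilde\Sigma\zeta+\alpha\chi)$, then $\|\zeta\|_\pi\lesssim\|\chi\|_*$.*

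*Proof.* Write $\zeta=Uv$, $S=\lambda U^T\tilde\Sigma U$, $\Gamma=I-S^2$ and $\bar\chi=\alpha U^T\chi$. We have $S^2\preceq\lambda^2U^T\tilde\Sigma^2U$ and

$$1-\lambda^2\tilde\Sigma_{ii}^2\ge1-\lambda|\tilde\Sigma_{ii}|\ge\alpha(1+\nu\omega_i)/2.$$

Thus $\alpha B\preceq CL\,\Gamma$ by (3.5). Since $V\subset\operatorname{range}U$, we also have $\|v\|\le\|Sv+\bar\chi\|$. The contraction $S$ commutes with $\Gamma$, and $\Gamma\preceq I$. With $\|v\|_\Gamma^2=v^T\Gamma v$, it follows that

$$\|v\|_\Gamma^2\le2(Sv)^T\bar\chi+\|\bar\chi\|^2\le2\|v\|_\Gamma\|\bar\chi\|_{\Gamma^{-1}}+\|\bar\chi\|_{\Gamma^{-1}}^2.$$

Hence $\|v\|_\Gamma\le3\|\bar\chi\|_{\Gamma^{-1}}$. Using $\alpha B\preceq CL\,\Gamma$ on both sides proves the claim. □

Let $(z,B)$ be the solution for $(y,\nu)$, and let $(\tilde z,\tilde B)$ be admissible. Its *error* is

$$\theta=\|\zeta\|_\pi+\|X\|_F,\qquad\zeta=\tilde z-z,\qquad X=B^{-1/2}(\tilde B-B)B^{-1/2}.$$

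As $\zeta\in\operatorname{range}U$, the numbers $\theta_i=(|\zeta_i|+\|Xc_i\|)/a_i$ satisfy

$$\theta_i\le\theta,\qquad\sum_i\pi_ia_i^2\theta_i^2\le\theta^2.\tag{3.11}$$

**Lemma 3.6.** *(i) The error is at most $7e^{3L}$ times the defect.*

*(ii) If $\theta\le1/L$, then $\|\tilde\mu-\mu\|\le C\theta$ and the defect is at most $Ce^{2L}\theta$. Moreover, with dots referring to the direction $(\zeta,\tilde B-B)$,*

$$\begin{gathered}\nu|\tilde\Sigma_{ii}-\Sigma_{ii}|\lesssim(1+\nu\omega_i)\theta_i,\\ \nu|\tilde\mu_i-\mu_i-\dot\mu_i|\lesssim\pi_ia_i\theta_i^2,\qquad\nu|\tilde\psi_i-\psi_i-\dot\psi_i|\lesssim\pi_i\theta_i^2.\end{gathered}\tag{3.12}$$

*Proof.* (i) Let $\epsilon$ be the defect, and let $B'=B(\tilde z,\nu)$ have widths $a'$. The function (3.1), formed with $\tilde z$, is 1-strongly convex on $0\prec Y\preceq I$. Its gradient at $\tilde B^{-1}$ has norm at most $\epsilon$. Hence $\|\tilde B^{-1}-B'^{-1}\|_F\le\epsilon$.

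Since $a_i'\ge\|u_i\|/\sqrt{1+\nu}$, we have $|\tilde a_i-a_i'|\le\sqrt{1+\nu}\,\|(\tilde B^{-1}-B'^{-1})u_i\|$. Thus $\|\tilde a-a'\|\le\sqrt{1+\nu}\,\epsilon$. Each $\mu_i$ is 1-Lipschitz in $a_i$, so Lemma 3.3(i) gives

$$\|\tilde z-z\|\le2(1+\nu)^{3/2}\epsilon,\qquad\|B'-B\|_F\le4(1+\nu)^3\epsilon.$$

Also $\|\tilde B-B'\|_F\le(1+\nu)^2\epsilon$, $\pi_i\le1+\nu$ and $B\succeq I$. Together these give $\theta\le7(1+\nu)^3\epsilon$.

(ii) Expanding $\tilde a_i^2=c_i^T(I+X)^{-1}c_i$ gives

$$|\tilde a_i-a_i|\le Ca_i\theta_i,\qquad|\tilde a_i-a_i-\dot a_i|\le Ca_i\theta_i^2.$$

On the segment from $(z_i,a_i)$ to $(\tilde z_i,\tilde a_i)$, the ratio $t$ of the two coordinates satisfies $|t-t_i|\le C(1+|t_i|)/L$. If $|t_i|\le4L$, then $|t-t_i|\le C$. Otherwise $|t|>2L$. In both cases $\Omega=(1+|t|)^3e^{-|t|}$ satisfies

$$\nu\Omega\lesssim1+\nu\omega_i\le\pi_i.$$

On this segment, the first derivatives of $\varphi'(z/a)$ and $\psi(z/a)$ and the second derivatives of $a\varphi(z/a)$ are bounded by $C\Omega/a_i$. The second derivatives of $\psi(z/a)$ are bounded by $C\Omega/a_i^2$. Since $\partial\mu_i/\partial a_i=\psi_i$, Taylor's formula gives (3.12).

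We also obtain $|\tilde\mu_i-\mu_i|\le Ca_i\theta_i$ and $|\tilde\psi_i-\psi_i|\le C\theta$. Hence $\|\tilde\mu-\mu\|\le C\theta$, and the defect is at most $C(1+\nu)\ell\theta\le Ce^{2L}\theta$. □

**Lemma 3.7.** *There is $\bar\theta>0$ with $1/\bar\theta\lesssim1$ such that $\lceil L^3\rceil$ correctors reduce any error $\theta\le\bar\theta$ to at most $e^{-L^2/8}$.*

*Proof.* Suppose $\theta\le1/K$, where $K=CL^c\ge1$ is large enough for the uses of Lemmas 3.5 and 3.6 below. Let $\zeta^+,X^+$ describe the error after one corrector. Define $\zeta^\circ$ by

$$\zeta^\circ=\lambda QP(\Sigma\zeta^\circ+\Psi\dot a).$$

Lemma 3.5, (3.3) and (3.6) give $\|\zeta^\circ\|_\pi\lesssim\|\nu\Psi\dot a\|_*\le\|X\|_F/2$. Subtracting (2.8) from (2.11), we find

$$\zeta^+-\zeta^\circ=QP\big(\lambda\tilde\Sigma(\zeta^+-\zeta^\circ)+\alpha\chi\big),\qquad\chi=\nu(\tilde\mu-\mu-\dot\mu)+\nu(\tilde\Sigma-\Sigma)(\zeta^\circ-\zeta).$$

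By (3.3), (3.11) and (3.12),

$$\|\chi\|_*\lesssim\sum_i\pi_ia_i\theta_i(a_i\theta_i+|\zeta_i^\circ|)\lesssim\theta^2.$$

Hence $\|\zeta^+-\zeta^\circ\|_\pi\lesssim\theta^2$.

Let $\hat X$ and $\Phi$ belong to the direction $(\zeta^\circ,\tilde B-B)$. Apply (3.12) to the pair $(z^+,\tilde B)$, whose error is $\lesssim\theta$. Use the first bound in (3.4) for the Taylor remainder and the second for the replacement of $\zeta^+$ by $\zeta^\circ$. This gives

$$\|X^+-(1-\beta)X-\beta\hat X\|_F\lesssim\theta^2.$$

In this direction $\dot z=\lambda QP\dot\mu$, so (3.7) implies $\langle\hat X,X\rangle\le\frac12\|X\|_F^2-\Phi$. By (3.6) and $L\beta=\frac12$,

$$\|(1-\beta)X+\beta\hat X\|_F^2\le(1-\beta)\|X\|_F^2-2\beta(1-\beta-L\beta)\Phi\le(1-\beta)\|X\|_F^2.$$

After enlarging $K$, we have shown that

$$\|X^+\|_F\le(1-\beta/2)\|X\|_F+K\theta^2,\qquad\|\zeta^+\|_\pi\le K(\|X\|_F+\theta^2).$$

Take $\bar\theta=\beta/(64K^3)$. By induction, after $j$ correctors $\|X\|_F\le(1-\beta/4)^j\bar\theta$ and $\theta\le4K(1-\beta/4)^j\bar\theta$. Setting $j=\lceil L^3\rceil$ proves the claim. □

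**Lemma 3.8.** *In Lemma 3.3(ii), suppose that both parameter pairs are good and that $\mathcal D\le1/16$. From an admissible pair with error at most $e^{-6L}$ for $(y^0,\nu^0)$, the predictor produces a pair whose error for $(y^1,\nu^1)$ is*

$$\lesssim\sqrt{\mathcal D}+\ell\delta'+e^{-5L}.$$

*Proof.* Along the connecting curve, $\int_0^1\|X\|_F\,d\tau\le2\sqrt{\mathcal D}\le\frac12$. Hence $e^{-1/2}B^0\preceq B(\tau)\preceq e^{1/2}B^0$. The widths, the seminorms $\|\cdot\|_*$ and the norms $\|\cdot\|_\pi$ on the range of $U$ therefore vary by constant factors only. In particular, the matrix part of the new error is at most $C(\sqrt{\mathcal D}+e^{-6L})$.

It remains to bound $\|\Delta z-\zeta\|_\pi$, where $\zeta$ solves (2.10). We have $\Delta z-\zeta=QP(\lambda^0\tilde\Sigma(\Delta z-\zeta)+\alpha^0\chi)$ with

$$\chi=\nu^0(\Delta\mu-\Sigma^0\Delta z)+\nu^0(\Sigma^0-\tilde\Sigma)\Delta z+\frac{\lambda^1-\lambda^0}{\alpha^0}(\mu^1-\bar w).$$

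By (3.12), Lemma 3.5 applies, so it suffices to bound $\|\chi\|_*$. The second term has norm $\lesssim e^{-5L}$, by (3.12) and $\|\Delta z\|\le1$. The third has norm at most $10\ell\delta'$, by Lemma 3.4. For the first, write

$$\Delta\mu-\Sigma^0\Delta z=\int_0^1\Psi\dot a\,d\tau+\int_0^1(\Sigma(\tau)-\Sigma^0)\Delta z\,d\tau.$$

By (3.3) and (3.6), the first integral contributes at most $C\int_0^1\|X\|_F\,d\tau\le C\sqrt{\mathcal D}$. For the second, use $\dot\Sigma_{ii}=\omega_i\xi_i/a_i$, $\Delta z_i=\xi_i+t_i\dot a_i$ and the first bound in (3.3). Its contribution is at most

$$C\int_0^1\sum_i\nu\omega_i|\xi_i|\big(|\xi_i|+|t_i\dot a_i|\big)\,d\tau\le C\int_0^1\big(\Phi+\sqrt{L\Phi}\,\|X\|_F\big)\,d\tau\lesssim\mathcal D,$$

where we used (3.5) and (3.6). □

We can now bound the work of the whole procedure.

**Theorem 3.1.** *If $\|A(\bar x-x^*)\|\le R$, then HALVE$(\bar x,R)$ stops after $O(\ell L^c)$ steps and returns $x$ with $\|A(x-x^*)\|\le R/2$.*

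*Proof.* By (2.7), $\|\,|\tilde z_0|-\bar w\|\le2$, so $\|\tilde f_0\|\le\nu_0(\ell+2)$. The initial defect is therefore at most $3\ell\nu_0\le e^{-10L}$. By Lemma 3.6, the initial pair and all accepted pairs have error at most $e^{-6L}$. If $f_j$ belongs to the exact solution at $(y_j,\nu_j)$, it follows that

$$\|\tilde f_j-f_j\|\le\iota:=e^{-5L}.$$

Define $y_{T+1}$ by the same rule as the other $y_j$, and put

$$\Delta_j=y_{j+1}-y_j,\qquad\mathcal E_j=\|\Delta_j\|^2/\alpha_j,\qquad N_j^2=\|\Delta_j\|^2+\alpha_j/100.$$

We prove by induction that stage $j$ is reached and that $\mathcal E_j\le\ell/8$. Initially $\mathcal E_0\le1$.

*All parameters of stage $j$ are good.* Let $f(\tau)$, $G(\tau)$ and $\alpha(\tau)$ belong to the exact solution at $(y_j+\tau\Delta_j,e^{\tau\delta}\nu_j)$. We have $\|G(0)-\Delta_j\|\le\iota$ and $\alpha_j\ge e^{-L}$, so $(y_j,\nu_j)$ is good. By (3.10), $\|P^\perp(f(\tau)-f(0))\|\le\tau N_j$. Since

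$$G(\tau)=G(0)-\tau\Delta_j+(1-\gamma)P^\perp(f(\tau)-f(0)),$$

we obtain $\|G(\tau)\|\le N_j+\iota\le(\ell\alpha(\tau))^{1/2}$ for $0\le\tau\le1$. Here we used $\alpha_j\le e^\delta\alpha(\tau)$.

*Cost of stage $j$.* Put

$$\mathcal L_j=\big(N_j^2-\|P^\perp(f_{j+1}-f_j)\|^2\big)/\alpha_{j+1}\ge0.$$

On each of the $M$ subintervals, (3.10) gives

$$\|P^\perp\Delta f\|^2+\alpha_{j+1}\mathcal D\le N_j^2/M^2.$$

By Cauchy–Schwarz, the first terms sum to at least $\|P^\perp(f_{j+1}-f_j)\|^2/M$. Thus every subinterval has $\mathcal D\le\mathcal L_j/M$, and also $\ell\delta'\le1/M$.

By Lemmas 3.7 and 3.8, there is $K'\lesssim1$ with the following property. If $M\ge K'(1+\mathcal L_j)$, each predictor leaves an error at most $\bar\theta$, and the subsequent correctors reduce it to at most $e^{-L^2/8}\le e^{-6L}$. The last pair then passes the test by Lemma 3.6(ii). As $M$ is doubled after each failure, stage $j$ costs $\lesssim1+\mathcal L_j$ steps.

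*Summation.* Since $\Delta_{j+1}=(1-\gamma)P^\perp(\tilde f_{j+1}-\tilde f_j)$, convexity gives

$$\|\Delta_{j+1}\|^2\le(1-\gamma)\|P^\perp(f_{j+1}-f_j)\|^2+4\ell\iota^2.$$

Divide by $\alpha_{j+1}$ and use $(1-\gamma)e^\delta\le1-\gamma/2$ and $\gamma\le\frac12$. This yields

$$\mathcal E_{j+1}\le(1-\gamma/2)\mathcal E_j-\tfrac12\mathcal L_j+\tfrac1{50}.\tag{3.13}$$

Hence $\mathcal E_{j+1}\le\ell/8$, which completes the induction. Summing (3.13) gives $\sum_j\mathcal L_j\le2+T/25$. The total number of steps is therefore $\lesssim T\lesssim\ell$.

*Accuracy.* Since $\mathcal E_T\le\ell/8$, the parameters $(y_T,\nu_T)$ are good, and $\alpha_T=\rho^2/\ell^3$. Let $x'$ be the output formed with $f_T$ instead of $\tilde f_T$. By (2.5) and Lemma 3.4, $\|A(x'-x^*)\|^2\le7\rho^2/(4\ell)$. Moreover $\|A(x-x')\|\le\iota/2$, because $\|A(I+H)^{-1}\|\le\frac12$. Thus

$$\|A(x-x^*)\|^2\le\frac{2\rho^2}{\ell}\le\frac1{16\kappa^2}=\frac{R^2}4.\qquad\square$$

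## 4. Global and local convergence rate

We first prove the strengthened form of [3, Theorem 3.1].

**Theorem 4.1.** *Let $A$ have full column rank, let $V$ be any subspace of dimension $d$, $1\le d<n$, and let $x_0>0$. The main algorithm has positive iterates and the following properties, whether or not $x^*$ is degenerate.*

*(i) For all $k$, $\|x_k-x^*\|\le4\kappa^42^{-k}\|x_0-x^*\|$. For $0<\varepsilon<1$, an iterate with $\|x_k-x^*\|\le\varepsilon\|x_0-x^*\|$ is reached within*

$$C(\sqrt d+\kappa_V)\log^c(2d\kappa)\,\log(2/\varepsilon)$$

*steps, where $C$ and $c$ are absolute constants.*

*(ii) If $\eta_k\le\Lambda\|W_kD_kg_k\|^{s-1}$ for some $\Lambda>0$ and all large $k$, then HALVE is called only finitely often. Either the algorithm stops at $x^*$, or $x_k\to x^*$ with q-order $s$.*

*Proof.* Positivity follows from (2.3) and the formula in Step 3. Suppose Step 3 is executed. By (2.1) and (2.6), its initial $R$ bounds $\|A(x_k-x^*)\|$. By Theorem 3.1, its final $\bar x$ satisfies

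$$\|\bar x-x^*\|\le\kappa\,\frac{2\kappa^3r(x_k)}{16\kappa^6}=\frac{r(x_k)}{8\kappa^2}.$$

Projection onto the orthant does not increase this distance. Hence (2.6) gives $\|x_{k+1}-x^*\|\le r(x_k)/(4\kappa^2)$, and then $r(x_{k+1})\le r(x_k)/2$.

Every iteration therefore halves $r$, and (2.6) gives the error bound. The step count follows from Theorem 3.1 and $L=O(\log(2d\kappa))$.

For (ii), we have $x_k\to x^*$, so (2.4) and (2.6) give $r(x_k^N)=O(r(x_k)^s)$. The test in Step 2 is then passed for all large $k$, and (2.4) gives the q-order. □

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, and let $\kappa_F=\|A\|_F\|A^+\|_F$.

**Corollary 4.1.** *Suppose that the right singular vectors of $A$ are available. Then $V$ can be chosen so that the factor $\sqrt d+\kappa_V$ in Theorem 4.1 equals*

$$\min_{i,j\ge0,\ 1\le i+j<n}\Big(\sqrt{i+j}+\frac{\sigma_{i+1}}{\sigma_{n-j}}\Big)\le3\kappa_F^{1/3}.$$

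*Proof.* Span $V$ by the vectors belonging to the $i$ largest and $j$ smallest singular values. Then $\kappa_V=\sigma_{i+1}/\sigma_{n-j}$.

For the inequality let $i_0=\lceil\kappa_F^{2/3}\rceil$, so that $\sqrt{2i_0}\le2\kappa_F^{1/3}$. If $2i_0<n$, take $i=j=i_0$. Since $\sigma_{i+1}\le\|A\|_F/\sqrt i$ and $1/\sigma_{n-j}\le\|A^+\|_F/\sqrt j$, we get $\kappa_V\le\kappa_F/i_0\le\kappa_F^{1/3}$. If $2i_0\ge n$, take $i=n-1$ and $j=0$, which gives $\kappa_V=1$. □

For example, suppose the singular values, in increasing or decreasing order, are comparable to $j^a$ or $j^{-a}$ for a fixed $a>0$. Each digit then costs $\tilde O(n^{a/(1+2a)})$ steps. The smaller of the bounds $\sqrt n$ and $\kappa$ has the strictly larger exponent $\min\{a,1/2\}$, and so does the best product $\sqrt{i+j}\,\sigma_{i+1}/\sigma_{n-j}$.

Singular vectors are not always needed. Let $H$ be spectrally equivalent to the Dirichlet Laplacian on a three-dimensional cubic grid. Let $V$ consist of the vectors that are constant on subcubes with about $n^{1/5}$ nodes per side. The discrete Poincaré inequality gives $\sqrt d+\kappa_V=O(n^{1/5})$, whereas $\kappa$ is of order $n^{1/3}$.

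Finally we drop the rank assumption. The resulting bound depends on the particular solution; no local order of convergence to a solution of (1.1) is claimed in this case.

**Theorem 4.2.** *Let $A$ be arbitrary, let $x^*$ solve (1.1), let $V$ have dimension $d$, $1\le d<n$, and let $x_0>0$. Suppose numbers $0<R_V\le R_0$ are known with*

$$\|x^*-x_0\|\le R_0,\qquad\|P^\perp(x^*-x_0)\|\le R_V.$$

*For $0<\varepsilon\le q(x_0)$, a point $x>0$ with $q(x)\le q(x^*)+\varepsilon$ can be computed within*

$$C\Big(\sqrt d+\frac{\|AP^\perp\|R_V}{\sqrt\varepsilon}\Big)\log^c\Big(d+\frac{R_0}{R_V}+\frac{\|A\|^2R_0^2+q(x_0)}{\varepsilon}\Big)$$

*steps, where $C$ and $c$ are absolute constants.*

*Proof.* Apply the main algorithm to

$$\hat q(x)=q(x)+\frac\varepsilon4\Big(\frac{\|P^\perp(x-x_0)\|^2}{R_V^2}+\frac{\|P(x-x_0)\|^2}{R_0^2}\Big).$$

This is an NNLS objective whose matrix $\hat A$ consists of $A$ stacked on $\sqrt{\varepsilon/2}\,(P^\perp/R_V+P/R_0)$. It has full column rank, with

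$$\|\hat A^+\|\le R_0\sqrt{2/\varepsilon},\qquad\|P^\perp\hat A^+\|\le R_V\sqrt{2/\varepsilon}.$$

Its condition numbers therefore satisfy

$$\hat\kappa_V\le1+\|AP^\perp\|R_V\sqrt{2/\varepsilon},\qquad\hat\kappa\le R_0/R_V+\|A\|R_0\sqrt{2/\varepsilon}.$$

Let $\hat x$ minimize $\hat q$ on the orthant. Then $\hat q(\hat x)\le q(x^*)+\varepsilon/2$. Optimality also gives $\hat q(\hat x)\le q(x_0)$ and $\|\hat A(x_0-\hat x)\|^2\le2q(x_0)$.

Put $\varepsilon'=\varepsilon/(6q(x_0))$ and use Theorem 4.1(i) with relative error $\varepsilon'/\hat\kappa$. The resulting $x>0$ satisfies $\|\hat A(x-\hat x)\|\le\varepsilon'\sqrt{2q(x_0)}$. Expanding the square,

$$q(x)\le\hat q(x)\le\hat q(\hat x)+(2\varepsilon'+\varepsilon'^2)q(x_0)\le q(x^*)+\varepsilon.$$

The step count is that of Theorem 4.1(i). □

Suppose, for instance, that subspaces of dimension $d$ with $R_V=O(d^{-a}R_0)$ are available, as happens for samples of smooth functions. Balancing the two terms shows that accuracy $\varepsilon\|A\|^2R_0^2$ costs $\tilde O(\varepsilon^{-1/(2+4a)})$ steps for every matrix $A$. The accelerated gradient bound for the same accuracy is $O(\varepsilon^{-1/2})$.
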